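# Cost revision in LAO\*: A conditional quadratic lower bound for heuristic search

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a consistent heuristic, A\* runs in time nearly linear in the size of the graph it generates. AO\* and LAO\* revise state costs after each expansion, and can take time quadratic in the size N of their graph. We show that no algorithm can remove this overhead unless exhaustive search for circuit satisfiability admits an exponential speedup. Fix any rule for selecting tip states that uses only what the search has seen. If some algorithm solves every acyclic Markov decision problem in time N^(2−ε), up to factors polynomial in the depth and word length, then satisfiability of circuits with m inputs can be decided in time 2^((1−ε/2)m), up to a factor polynomial in the circuit size. This holds even if the algorithm returns only the first action of a rough approximation. The bound is tight for acyclic problems, where it gives a threshold: a worst-case polynomial advantage over dynamic programming requires that LAO\* generate less than the square root of the implicit graph. Under the orthogonal vectors hypothesis, we also determine how much approximate cost revision can save.

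*Keywords:* Heuristic search; Dynamic programming; Markov decision problems; Lower bounds

## 1. Introduction

The usual measure of a heuristic search algorithm is how much of the state space it generates. For A\* with a consistent heuristic, this measure also determines the running time, since each state is expanded once and a priority queue supplies the next one. Results about the states that A\* expands [7] are therefore results about time. Inconsistent heuristics cause re-expansions, but Helmert et al. [10] have shown that this overhead can be reduced to a logarithmic factor.

The situation is different when actions have uncertain outcomes. AO\* [16] and its extension to solutions with loops, LAO\* [9], alternate between expanding the best partial solution and revising state costs. One revision may touch most of the generated graph, so building a graph of size $N$ can take on the order of $N^2$ operations. Hansen and Zilberstein [9, Section 5] found that this work can cancel the benefit of evaluating fewer states, and they proposed several ways to limit it. Better revision procedures for AND/OR graphs [13,15] and later alternatives to AO\* and LAO\* [2,3,20] have a similar purpose. This raises the following question: can some algorithm solve, in time close to $N$, every problem that LAO\* solves by generating a graph of size $N$?

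There is reason to hope so. If the problem is acyclic, a single pass of dynamic programming over the final graph yields the answer. The intermediate revisions serve only to decide what to expand. A faster algorithm might approximate them, postpone them, or expand different states altogether.

In this paper, we show that all such attempts fail in the worst case, unless circuit satisfiability can be decided exponentially faster than by exhaustive search. We construct problems on which LAO\* finds a satisfying assignment among $2^m$ candidates while generating a graph of size about $2^{m/2}$. The cost revision step does the rest of the work. The construction succeeds for every tip-selection rule that cannot see inside unexpanded states. A correct algorithm whose running time is subquadratic in the size of this graph would then beat exhaustive search.

We know of no earlier lower bound that is superlinear in $N$ and applies to all algorithms. The lower bounds of Chen and Wang [5] for Markov decision processes (MDPs) are at most linear in the input. Chatterjee et al. [4] prove conditional quadratic bounds for explicitly given planning problems with many target sets. The closest results are conditional lower bounds for dynamic graph algorithms [1,11], in particular the quadratic bound of Saha et al. [19] for maintaining a shortest path under monotone updates. In that setting an adversary chooses the updates, and the algorithm must report the intermediate values. A search algorithm has neither obligation. Indeed, the shortest-path bound concerns deterministic graphs, on which A\* takes nearly linear time.

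Section 2 defines the search model and states the hypotheses. Section 3 gives the construction and the lower bound. Section 4 extends the bound to unit-cost problems with loops and to very accurate heuristics. Section 5 gives matching upper bounds for acyclic problems.

## 2. Background

We first review best-first search for MDPs. We then say what it means for another algorithm to compete with it.

### 2.1. Best-first search for MDPs

A stochastic shortest-path problem has finitely many states, including a start state $s$ and an absorbing goal state. Action $a$ in a nongoal state $i$ has cost $c_i(a)>0$ and leads to state $j$ with probability $p_{ij}(a)$. Let $f^*(i)$ be the least expected cost of reaching the goal from $i$. The states and transitions form the *implicit graph* $G$. The *size* of a graph, written $|G|$, is its number of transitions, that is, of triples $(i,a,j)$ with $p_{ij}(a)>0$.

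Except in Section 4.1, our problems are acyclic. We use one parameter $\ell$ for their depth and word length. Every path has at most $\ell$ actions, names of states and actions have at most $\ell$ bits, costs are integers at most $2^\ell$, and probabilities are multiples of $2^{-\ell}$.

Expanding a state adds its actions and successors to the *explicit graph*. An unexpanded nongoal state of this graph is a *tip*. A *partial solution* $p$ chooses one action in each expanded state that it can reach from $s$. Its cost $f^p(s)$ is the expected cost of following it to a tip or to the goal, plus the expected heuristic value of the state where it stops. Let $f(i)$ be the least cost of a partial solution that starts from $i$.

Except in Section 4.2, we use the zero heuristic. Then $f(i)=0$ at a tip, $f(i)$ never decreases as states are expanded, and $f(i)\le f^*(i)$.

**Table 1.** Best-first search with tolerance $\delta$, where $0\le\delta\le1$

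> 1. Begin with $s$ as the only state of the explicit graph.
> 2. Choose a partial solution $p$ that is *eligible*, meaning that $f^p(s)\le(1+\delta)f(s)$.
> 3. If $p$ has no tip, return it. Otherwise expand a nonempty set of its tips and go to step 2.

Table 1 describes the searches we consider. A *control rule* makes the choices in steps 2 and 3. It may be randomized, may use the whole history of the search, and may take unlimited time. Its only information about the problem is what the expansions have revealed. For a given rule and problem, let $N$ be the expected size of the final explicit graph.

The case $\delta=0$ covers AO\* and LAO\* with exact cost revision. It includes expanding the most probable tip, the tip of least cost, a random tip, or all tips at once, with any tie-breaking. The case $\delta>0$ models approximate cost revision with a guaranteed relative error.

### 2.2. Matching a search algorithm

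The algorithms to which our lower bound applies need not follow Table 1. They are arbitrary randomized algorithms on a random-access machine. Such an algorithm is given $s$, $\ell$ and an integer $n$. It may read the transitions of any state, at a cost of one step per transition. It either outputs an action for the start state or gives up.

Call an action *acceptable* if it is the first action of a solution whose cost is at most $n f^*(s)$. Fix a control rule for each $n$. An algorithm *matches* these rules in time $t$ on a class of problems if:

- on every problem in the class, it outputs an unacceptable action with probability at most $1/3$;
- on every problem in the class for which $N\le n$, it outputs an acceptable action within time $t$ with probability at least $2/3$.

These are weak requirements. By Markov's inequality, an algorithm that always finds an optimal solution, in expected time $N^c\ell^{O(1)}$, matches the rules in time $n^c\ell^{O(1)}$.

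### 2.3. Hypotheses

Our lower bounds are reductions from two problems. Both hypotheses refer to randomized algorithms with bounded error.

*Circuit hypothesis.* There is no $\varepsilon>0$ such that satisfiability of Boolean circuits with $m$ inputs and size $\sigma\ge m$ can be decided in time $2^{(1-\varepsilon)m}\sigma^{O(1)}$.

*Orthogonal vectors (OV) hypothesis.* There is no $\varepsilon>0$ such that, given two sets of $M$ vectors in $\{0,1\}^\kappa$, one can decide in time $M^{2-\varepsilon}\kappa^{O(1)}$ whether a vector of the first set is orthogonal to a vector of the second.

Both follow from the randomized form of the hypothesis of Cygan et al. [6] on CNF formulas of unbounded clause width. This is immediate for the first, and follows from the reduction of Williams [22] for the second. We do not assume the exponential time hypotheses for fixed clause width. Their recent refutation leaves the unbounded-width hypothesis open [14,17].

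## 3. The lower bound

We now describe a problem on which cost revision evaluates one large circuit on many inputs, one input in each round of the search. Each round has its own large tree of states. If the circuit rejects the input, the search dismisses the tree after expanding a single path. If the circuit accepts, the search is forced to explore the tree blindly, and is likely to find a state that settles the whole problem.

Two ingredients are borrowed. Papadimitriou and Tsitsiklis [18] showed that an MDP can evaluate a circuit. Increasing costs that present one query after another are used in lower bounds for dynamic shortest paths [11]. What we add is a mechanism that turns these temporary values into a short proof of optimality, whatever the control rule does.

*The construction.* Let $\Psi$ be a circuit of AND and OR gates with $k$ inputs and $w$ wires. We assume that it has the following form.

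- The inputs form layer $0$ and the gates form layers $1,\dots,D$. Every gate has at least one argument, and all its arguments are in the preceding layer. Arguments may be repeated.
- The output is an OR gate in layer $D$. Its arguments are denoted $\Psi_z$, for $z\in\{0,1\}^b$, where $b\ge1$.
- The fan-in of each AND gate is a power of two. The product of the fan-ins of the AND gates on any path is at most an integer $F\ge2$.

Let $u_1,\dots,u_R\in\{0,1\}^k$, where $R$ is a power of two. Round $r$ is *successful* if $\Psi(u_r)=1$. Define

$$\gamma=D+4,\qquad \Delta=2\gamma F,\qquad L_r=\gamma+\Delta r .$$

Let $B$ be a power of two with $B\ge 4\gamma FR$ and $B\ge2^{b+1}$. Note that

$$L_R+2\gamma\le4\gamma FR\le B. \tag{1}$$

The problem has a start state $s$, a goal, a state $\lambda$, and a state for each gate and input of $\Psi$. For each round $r$ it also has a state $q_r$ and a complete binary tree of depth $b$. This tree has root $t_r$ and leaves $(r,y)$, for $y\in\{0,1\}^b$.

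For each $r$ we choose two strings $\xi_r,\zeta_r\in\{0,1\}^b$, independently and uniformly at random. The leaf $(r,\zeta_r)$ is the *stop leaf* of the round, and the $b+1$ states on the path from $t_r$ to this leaf form the *stop path*. A leaf $(r,y)$ is a *witness leaf* if $\Psi_{y\oplus\xi_r}(u_r)=1$, where $\oplus$ is bitwise exclusive or. Thus a tree contains a witness leaf exactly when its round is successful.

Table 2 gives the actions. The problem is acyclic, has depth at most $D+b+3$, and has size

$$|G|=O\big(w+(k+b)R+R\,2^b\big). \tag{2}$$

**Table 2.** The actions of the problem. Probability not assigned in the last column goes to the goal.

| State | Action | Cost | Outcome |
|---|---|---|---|
| $s$ | exit | $B^2$ | goal |
| $s$ | gamble | $B$ | $\lambda$ with probability $B^{-7}$ |
| $s$ | test | $4$ | output gate with probability $1/2$ |
| $s$ | probe $v$, for each gate or input $v$ | $1$ | $v$ |
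| $s$ | skip $r$, for each round $r$ | $L_r+\gamma$ | $q_r$ |
| OR gate | one for each argument | $2$ | that argument |
| AND gate | one action | $2$ | a uniformly random argument |
| input $j$ | round $r$, for each $r$ with $u_r[j]=1$ | $2\Delta r$ | $t_r$ with probability $B^{-2}$ |
| input $j$ | default | $2B^3$ | goal |
| $q_r$ | one for each state on stop path $r$ | $1$ | that state |
| $\lambda$ | one action | $1$ | a uniformly random $t_r$ |
| nonleaf tree state | one action | $B$ | each child with probability $1/2$ |
| witness leaf | one action | $B^{12}$ | goal |
| stop leaf that is not a witness leaf | one action | $B^6$ | goal |
| any other leaf | one action | $B$ | goal |

*Example.* Let $\Psi=(x_1\wedge x_2)\vee(x_2\wedge x_3)$, $u_1=(1,0,1)$ and $u_2=(0,1,1)$. With $D=F=2$ we have $\gamma=6$ and $\Delta=24$. The probe actions first cause the circuit to be expanded. Since $x_2$ has no action for round 1, the best partial solution that begins with test now costs $6+(24+48)/2=42$. Skip 1 costs only $36$, so the search expands $q_1$ and the first stop path. This makes round 1 too expensive to use again. Test then costs $54$, by way of $x_2\wedge x_3$, while skip 2 costs $60$. The search must therefore enter the second tree before $q_2$ has revealed where its stop leaf is.

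*Behavior of the search.* Our first theorem does not depend on any hypothesis.

**Theorem 1.** *Let $J$ be the number of successful rounds in the problem of Table 2, and use the zero heuristic. Then:*

(1) *if $J=0$, then $f^*(s)\le B+1$;*

(2) *if $J\ge1$, then $f^*(s)=B^2$, and every solution that does not begin with exit costs at least $B^3$;*

(3) *for every control rule with tolerance $\delta\le1/(8FR)$, the average of $N$ over the strings $\xi_r,\zeta_r$ is*

$$O\big(w+(k+b)R+(J+2^{-J}R)\,2^b\big),$$

*with an absolute constant.*

**Proof.** We begin with three observations that hold in any explicit graph.

First, call a leaf *special* if it is a stop leaf or a witness leaf. If every state on the path from $t_r$ to a special leaf is expanded, then every state $i$ on this path has

$$f(i)\ge2^{-b}B^6\ge2B^5. \tag{3}$$

Call round $r$ *closed* if $q_r$ and the whole stop path are expanded. In that case $f(t_r)\ge 2B^5$ and $f(q_r)\ge2B^5$. By contrast, if no special leaf of tree $r$ is expanded, then $f(t_r)\le(b+1)B\le B^2$.

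Second, suppose that all gates and inputs are expanded. Define the *charge* of an input action for round $r$ to be

$$\Delta r+\tfrac12B^{-2}f(t_r),$$

and the charge of a default action to be $B^3$. Tree states have only one action, so a charge is half the cost of the partial solution that begins with that action. By (3), the charge for a closed round is at least $B^3$.

Every path from the output gate to an input passes through $D$ gates. A partial solution that begins with test therefore costs

$$\gamma+\sum_j\pi_j\cdot(\text{charge of the action chosen at input }j), \tag{4}$$

where $\pi_j$ is the probability of reaching input $j$ from the output gate. The $\pi_j$ sum to one, and each nonzero $\pi_j$ is at least $1/F$. A partial solution that begins with a probe costs at least twice the smallest charge. In particular, once all rounds are closed, every partial solution that begins with test, probe or skip costs at least $B^3$.

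Third, suppose that $\lambda$ and the whole path from some $t_r$ to a witness leaf are expanded. Then gamble costs at least

$$B^{-7}\cdot R^{-1}\cdot2^{-b}\cdot B^{12}\ge B^3. \tag{5}$$

(1) If $J=0$, there is no witness leaf, so $f^*(\lambda)\le1+B^2+B^6\le B^7$. The solution that begins with gamble then costs at most $B+1$.

(2) Apply the second and third observations to the fully expanded graph.

(3) We follow the search after it expands $s$. As long as some gate or input is unexpanded, a probe of it costs $1$, and every partial solution of another kind costs at least $3$. The search therefore expands all gates and inputs before it expands anything else.

We claim that the search then closes the rounds in order. Assume that rounds $1,\dots,r-1$ are closed. Assume also that $\lambda$ is unexpanded, and that so are $q_{r'}$ and all states of tree $r'$ for every $r'\ge r$. We analyze the search until round $r$ is closed.

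Every charge is at least $\Delta r$. Every charge that does not belong to round $r$ is at least $\Delta(r+1)$, since $B^3\ge\Delta(R+1)$. Call a partial solution *pure* if it begins with test and chooses the action for round $r$ at every input it reaches. A pure partial solution exists exactly when one can choose an argument at each OR gate so that only inputs that are true in $u_r$ are reached. This is the case exactly when round $r$ is successful.

A partial solution that is not pure and does not begin with skip $r$ costs at least $L_r+2\gamma$. We check each kind.

- If it begins with test, then by (4) it costs at least $\gamma+\Delta r+\Delta/F=L_r+2\gamma$.
- If it begins with a probe, it costs at least $2\Delta r\ge\Delta r+4\gamma$.
- If it skips an earlier round, it costs at least $2B^5$. If it skips a later round, it costs at least $L_{r+1}\ge L_r+4\gamma$.
- If it begins with gamble or exit, it costs at least $B$, and (1) applies.

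These bounds remain true as $q_r$ and states of tree $r$ are expanded. Until the round is closed, some partial solution that begins with skip $r$ costs at most $L_r+\gamma+1$. By (1) and the bound on $\delta$, an eligible partial solution thus costs at most $f(s)+\gamma/2$. Note that $1+\gamma/2<\gamma$. The round has two stages.

*Stage 1* occurs only if the round is successful. While no special leaf of tree $r$ is expanded, a pure partial solution costs at most $L_r+1$, and all others cost at least $L_r+\gamma$. Only pure partial solutions are eligible, so the search expands tree $r$ from its root downward. It cannot terminate, because a pure partial solution has a tip as long as the stop leaf is unexpanded. The stage ends with the first iteration that expands a special leaf. The path to this leaf is then fully expanded, and by (3) and (4) every pure partial solution costs at least $B^3$.

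*Stage 2* occurs in every round. All partial solutions that do not begin with skip $r$ now cost at least $L_r+2\gamma$. So do those that go from $q_r$ to an expanded state, since the action of that state costs at least $B$. Each remaining partial solution costs at most $L_r+\gamma+1$ and has a single tip, which is either $q_r$ or a state of the stop path. Only these are eligible. The search therefore expands $q_r$ and the rest of the stop path, and nothing else. This closes the round and proves the claim.

After the last round, gamble costs $B$ and every other partial solution costs at least $B^2$, so $\lambda$ is expanded. If some witness leaf was expanded during a first stage, then by (5) only exit is now eligible, and the search terminates. In that case the explicit graph has size $O(w+(k+b)R+J2^b)$. In view of (2), it remains to show that this case has probability at least $1-2^{-J}$.

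Consider a successful round $r$. Fix the random choices of the control rule and the strings of all other rounds. This determines the history before round $r$, because $\xi_r$ and $\zeta_r$ affect only the actions of $q_r$ and of the leaves of tree $r$.

Imagine continuing from this history on the problem in which every leaf of tree $r$ has cost $B$. Only pure partial solutions would be eligible, and the search would expand the entire tree. Let $\tau(y)$ be the iteration in which it would expand leaf $(r,y)$. The function $\tau$ does not depend on $\xi_r$ or $\zeta_r$. The actual search makes the same expansions, up to and including the first iteration that expands a special leaf.

Fix $z$ with $\Psi_z(u_r)=1$. Then $(r,z\oplus\xi_r)$ is a witness leaf. The strings $z\oplus\xi_r$ and $\zeta_r$ are independent and identically distributed, so

$$\Pr\big[\tau(z\oplus\xi_r)\le\tau(\zeta_r)\big]\ge\tfrac12 .$$

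When this event occurs, the first iteration that expands a special leaf expands a witness leaf. Each successful round therefore finds a witness leaf with probability at least $1/2$, conditional on all earlier rounds. The probability that all $J$ of them fail is at most $2^{-J}$. □

*Running time of other algorithms.* We now use Theorem 1 to turn a fast algorithm for MDPs into a fast algorithm for the problems of Section 2.3. The parameter $\alpha$ controls both the size of the implicit graph and the tolerance.

**Theorem 2.** *Let $0<\varepsilon\le\alpha\le1$ be rational constants. For each $n$, fix a control rule with tolerance $\delta_n$ and the zero heuristic. Suppose that some algorithm matches these rules in time $n^{1+\alpha-\varepsilon}\ell^{O(1)}$ on acyclic problems with $|G|\le n^{1+\alpha}$. Then:*

(1) *if $\delta_n=0$ for all $n$, circuit satisfiability can be decided in randomized time $2^{(1-\varepsilon/(1+\alpha))m}\sigma^{O(1)}$, and the circuit hypothesis is false;*

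(2) *if $\delta_n\le n^{-\alpha}$ for all $n$, the orthogonal vectors problem can be solved in randomized time $M^{2-\varepsilon}\kappa^{O(1)}$, and the OV hypothesis is false.*

**Proof.** Both parts use the same subroutine. Its input is a circuit $\Psi$ of the form described above and a list $U$ of $2^a$ input vectors, where $1\le a\le\alpha b$. It decides whether $\Psi$ accepts some vector of $U$.

Let $P\ge2$ be an integer upper bound on $k$, $b$, $D$, $\log_2F$, $w/2^b$, and the number of wires in each subcircuit $\Psi_z$. For part (2) we also require $F\le P$. Set $n=2^bP^c$, where $c$ is a sufficiently large constant that depends only on $\alpha$. Let $A$ be the power of two with $a\le A<2a$.

For each $i=0,\dots,a$, the subroutine performs the following trial a constant number of times.

1. Sample $2^i$ vectors from $U$ with replacement. List each sample $A$ times to obtain $u_1,\dots,u_R$, where $R=A2^i$.
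2. Choose the strings $\xi_r,\zeta_r$. Let $B$ be the least power of two that is at least $\max\{2n,4\gamma FR\}$. This defines a problem as in Table 2.
3. Run the algorithm on this problem $\Theta(a)$ times, stopping each run at its time bound. The trial is *positive* if most runs output exit.

The subroutine answers yes if some trial is positive. It never executes the control rule.

We first check the parameters. We have $R\le2P2^a$. By (2), $|G|=O(P^22^{a+b})$, which is at most $n^{1+\alpha}$. We can take $\ell=O(D+\log B)=P^{O(1)}$. In part (2), $8FR\le16P^22^a\le n^\alpha$. In both parts, then, the tolerance is small enough for Theorem 1.

Suppose that $\Psi$ accepts no vector of $U$. Then $J=0$ in every trial. Since $B\ge2n$, Theorem 1(1) gives $nf^*(s)\le n(B+1)<B^2$, so exit is unacceptable. Each run outputs it with probability at most $1/3$. By a Chernoff bound and a union bound over the $O(a)$ trials, the subroutine answers no with probability at least $2/3$.

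Suppose instead that $\Psi$ accepts some vector of $U$. For one value of $i$, the number $X$ of accepted samples has mean in $(1/2,1]$. For this value,

$$\Pr[1\le X\le7]\ge(1-e^{-1/2})-\tfrac18>\tfrac14 .$$

When $1\le X\le 7$, we have $A\le J\le7A$ and $2^{-J}R\le A$. By Theorem 1(3), the average of $N$ is then $O(P^22^b)$, which is at most $n/2$. By Markov's inequality, $N\le n$ for at least half of the choices in step 2.

A trial with this value of $i$ therefore produces, with probability at least $1/8$, a problem with $J\ge1$ and $N\le n$. By Theorem 1(2), and because $B>n$, exit is the only acceptable action of such a problem. Each run outputs it with probability at least $2/3$. With suitable constants, the subroutine answers yes with probability at least $2/3$.

We do not write down the trees. The rest of the problem, together with the random strings, can be stored in time $2^bP^{O(1)}$. A transition of a tree state can be computed when it is requested, in time $P^{O(1)}$, by evaluating at most one subcircuit $\Psi_z$. Since $\varepsilon\le\alpha$, the subroutine takes time

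$$2^{(1+\alpha-\varepsilon)b}P^{O(1)}. \tag{6}$$

(1) Let $\Phi$ be a circuit with $m$ inputs and size $\sigma$, where we may assume that $m$ is large. At the cost of a constant factor in size, we may also assume that its gates have fan-in two and that only inputs are negated. As in [22], we divide the variables into two groups. The group $z$ has $b=\lceil m/(1+\alpha)\rceil$ variables, and the group $x$ has $a=m-b\le\alpha b$ variables.

The inputs of $\Psi$ are the $2a$ literals of $x$ and the two Boolean constants. For each value of $z$, let $\Psi_z$ be a copy of $\Phi$ with that value substituted. Make the copies layered by inserting OR gates of fan-in one, and join them by an OR gate. Each copy has $O(\sigma^2)$ wires, and we can take $D=O(\sigma)$, $F=2^D$ and $P=O(\sigma^2)$.

Let $U$ list the input vectors given by all values of $x$. Then $\Psi$ accepts a vector of $U$ exactly when $\Phi$ is satisfiable, and (6) gives the stated time.

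(2) Remove duplicates, and then pad both sets with repeated vectors to a common size $2^b\le2M$ with $b\le\kappa$. We may assume that $b$ is large. Index the second set as $v_z$, for $z\in\{0,1\}^b$.

The circuit has one input for each coordinate and one input that is always true. A vector $u$ of the first set is encoded by making input $j$ true exactly when $u[j]=0$. Let $\Psi_z$ be the AND of the inputs $j$ with $v_z[j]=1$. Pad it with copies of the true input to fan-in $F$, where $F$ is a power of two with $\kappa<F\le2\kappa$. Then $\Psi_z$ accepts the encoding of $u$ exactly when $u$ and $v_z$ are orthogonal. Here $D=2$ and $P=O(\kappa)$.

Divide the first set into lists of size $2^a$, where $a=\lfloor\alpha b\rfloor$. Apply the subroutine $O(b)$ times to each list and take the majority answer. There are at most $2^{(1-\alpha)b+1}$ lists, so by (6) the total time is $M^{2-\varepsilon}\kappa^{O(1)}$. □

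Taking $\alpha=1$ answers the question posed in the introduction.

**Corollary 1.** *Assume the circuit hypothesis or the OV hypothesis. Fix any control rule for LAO\* with exact cost revision and the zero heuristic. For no $\varepsilon>0$ is there an algorithm that finds an optimal first action for every acyclic problem in expected time $N^{2-\varepsilon}\ell^{O(1)}$.*

*Relationship to A\*.* The problems in part (2) of the proof have $\ell=O(\log n)$. Under the OV hypothesis, then, the difficulty does not come from long horizons or long numbers. It comes from the combination of uncertain outcomes and merging paths. Without uncertain outcomes, best-first search with the zero heuristic is uniform-cost search and takes nearly linear time. Without merging paths, an expansion affects at most $\ell$ ancestors, and the time is again nearly linear when $\ell$ is logarithmic.

## 4. Extensions

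The problem of Table 2 has widely varying costs and an uninformed heuristic. We show that the lower bound does not depend on either feature.

### 4.1. Loops and unit costs

Replace each action of cost $c$ by an action of cost $1$ that leaves the state unchanged with probability $1-1/c$, and otherwise has the original outcomes. A partial solution repeats this action $c$ times on average before it takes effect. The partial solutions of the two problems therefore correspond one to one, with the same costs and the same tips, and all sizes at most double.

Theorem 1 carries over unchanged. Theorem 2 and Corollary 1 then hold for unit-cost problems whose only loops repeat an action until it succeeds. For these problems, $\ell$ bounds the depth apart from self-loops and the length of the probabilities written as fractions.

### 4.2. Heuristic accuracy

Add a state $o$ whose only action has cost $H=B^{13}$ and leads to the goal. Redirect to $o$ every other transition into the goal, and set $h(i)=H$ for every nongoal state $i$. This heuristic is consistent. Every optimal cost in Table 2 is at most $2B^{12}$, and $B\ge2n$ in the reduction. In the new problem, therefore,

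$$(1-1/n)f^*(i)\le h(i)\le f^*(i)\qquad\text{for every state } i.$$

The cost of every partial solution has increased by exactly $H$. With tolerance zero, the same partial solutions are eligible as before, and the proof of Theorem 1(3) applies apart from one expansion of $o$. Exit is still the unique optimal action when $J\ge1$, and it is not optimal when $J=0$. Corollary 1 therefore also holds for problems that come with a consistent heuristic whose relative error is polynomially small at every state.

## 5. Matching upper bounds

We now show that the exponents in Theorem 2 cannot be raised for acyclic problems. The first two parts of the next theorem are well known. The third applies a standard technique of dynamic algorithms, which is to charge work to monotone changes in a value [8] and to control the number of changes by allowing a small relative error at each level (compare [12]).

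**Theorem 3.** *For acyclic problems with the zero heuristic:*

(1) *dynamic programming finds an optimal solution in time $|G|\,\ell^{O(1)}$;*

(2) *LAO\* with exact cost revision, expanding either the most probable tip or all tips, can be implemented in time $N^2\ell^{O(1)}$;*

(3) *for every $\delta\in(0,1]$ there is a control rule with tolerance $\delta$ that can be implemented in time $N\delta^{-1}\ell^{O(1)}$, where $N$ is the size of the graph that this rule generates.*

**Proof.** All state costs computed below have $O(\ell^2)$ bits, so it is enough to count arithmetic and heap operations.

(1) Generate $G$ and perform one backup for each state, in reverse topological order.

(2) There are at most $N+1$ iterations. In each, a backward pass over the explicit graph finds a best partial solution, and a forward pass finds its tips and their probabilities.

(3) Let $\eta$ be a power of two with $\delta/(4\ell)\le\eta\le\delta/(2\ell)$. Keep an estimate $\hat f(i)$ for each generated state, initially zero. For each expanded state $i$, keep the values

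$$Q(i,a)=c_i(a)+\sum_jp_{ij}(a)\hat f(j)$$

in a heap. Let $\mu(i)$ be their minimum, and mark an action that attains it, keeping the old mark in case of a tie. Each iteration expands one tip of the marked partial solution. Then, while some expanded state has $\mu(i)>(1+\eta)\hat f(i)$, it sets $\hat f(i):=\mu(i)$ and updates $Q$ along each transition into $i$.

By induction, the estimates only increase and satisfy $\hat f(i)\le f(i)$. When the updates stop, $\mu(i)\le(1+\eta)\hat f(i)$ for every expanded state. By induction on the length $d$ of the longest path from $i$, the marked partial solution from $i$ then costs at most $(1+\eta)^d\hat f(i)$. Since $(1+\eta)^\ell\le e^{\delta/2}\le1+\delta$, the marked partial solution from $s$ is eligible.

A nonzero estimate lies between $1$ and $\ell2^\ell$, so each estimate changes $O(\ell/\eta)=O(\ell^2/\delta)$ times. A change takes one heap operation for each incoming transition. The updates therefore take $O(N\ell^2/\delta)$ operations in all.

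To find a tip, use the usual solve-labeling procedure. The goal is labeled solved. Starting from $s$, move to an unsolved successor under the marked action, until a tip is reached. If a state has no such successor, label it solved and step back. The search ends when $s$ is solved.

By induction on the order of labeling, the estimate and the mark of a solved state never change again. Indeed, its marked value $Q(i,a)$ stays fixed and its other values can only increase. Each action can therefore keep a pointer past its solved successors. Finding tips takes $O(\ell)$ steps per iteration and $O(N)$ further steps in all. □

For $\delta=n^{-\alpha}$, the rule of part (3) takes time $n^{1+\alpha}\ell^{O(1)}$ whenever $N\le n$. Theorem 2(2) applies to this rule and to every other rule with the same tolerance. Under the OV hypothesis, a factor of about $1/\delta$ is therefore the true overhead of cost revision with tolerance $\delta$, for every rational $\alpha$ with $0<\alpha\le1$.

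*When is heuristic search faster than dynamic programming?* Combining Theorems 2 and 3 gives a worst-case answer.

**Corollary 2.** *Let $\theta>1$ be rational, and consider either version of LAO\* in Theorem 3(2). On acyclic problems with $|G|\le n^\theta$, it can be matched in time $n^{\min\{\theta,2\}}\ell^{O(1)}$. Under the circuit hypothesis or the OV hypothesis, it cannot be matched with any smaller exponent.*

**Proof.** For the upper bound, use Theorem 3(1) if $\theta\le2$ and Theorem 3(2) otherwise. For the lower bound, use Theorem 2 with $\alpha=\min\{\theta,2\}-1$. □

For example, knowing that LAO\* generates only $|G|^{0.6}$ transitions does not allow any correct algorithm to beat exhaustive dynamic programming by a polynomial factor in the worst case. Knowing that it generates only $|G|^{0.4}$ transitions does, and the best exponent is then $0.8$.

## 6. Conclusion

We have shown that the cost revision step of AO\* and LAO\* can carry out an exhaustive search that is quadratically larger than the graph they generate. Under either of two hypotheses, no algorithm can avoid this work in the worst case, whichever states it expands and however it computes their values. The size of the generated graph is therefore a less reliable guide to the difficulty of an MDP than it is for a deterministic problem.

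The result has limits. The lower bounds are conditional. They apply to algorithms that must also avoid wrong answers on problems for which LAO\* is slow, as admissible search algorithms do. The quantity $N$ refers to a search with a guaranteed tolerance, and we prove nothing in terms of the graph generated by a variant without such a guarantee, such as the implementation in [9, Table 7].

Two questions remain open. One is whether a similar bound holds in terms of the worst-case set of expanded states defined in [9, Section 4.4], which can be much larger than $N$. The other is whether general loops make the optimal exponent larger than two.
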